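\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\title{\bf An Exact Step-Size Condition for Almost Sure Convergence of\\ Stochastic Gradient Descent with Clipping and Additive Noise}
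\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping a stochastic gradient and adding Gaussian noise is the basic step of private training. On objectives that are only smooth and bounded below, the resulting method (SGD-CN) is known to converge almost surely (a.s.) for square-summable step sizes. In this work, we determine the exact condition. Consider power-law schedules for the step size $\alpha_t$, the injected variance $s_t^2$ and the gradient-noise variance $\sigma_t^2$, with $\alpha_ts_t^2\to0$ and a clipping threshold above the gradient-noise bound. We prove that the gradient at the last iterate tends to zero a.s.\ on every such problem if and only if
\[
\sum_t\left(\alpha_t^6s_t^2+\alpha_t^2\,\frac{\sigma_t^4}{s_t^2}\right)<\infty .
\]
When the series diverges, the loss can tend to $+\infty$, even for a coercive function of one variable. In particular, gradient descent with fixed Gaussian noise and steps $t^{-a}$, $0<a\le1$, is guaranteed to converge exactly when $a>1/6$. Moreover, injecting \emph{more} noise restores convergence of SGD for $1/3<a\le1/2$. We also obtain convergence beyond square summability for the heavy-ball and Nesterov variants.
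\end{abstract}

\section{Introduction}

Private training algorithms limit the influence of each sample by clipping its gradient, and then mask the result with Gaussian noise \cite{abadi}. The iterates are therefore driven by two kinds of randomness. One comes from sampling, and its distribution may depend on the iterate in an arbitrary way. The other is injected by the user and is exactly isotropic and Gaussian.

Standard convergence proofs do not distinguish between them. The descent lemma charges each step with $\alpha_t^2$ times the total variance, and a supermartingale argument requires these charges to be summable. This gives the Robbins--Monro condition $\sum_t\alpha_t^2<\infty$, and it suggests that injected noise can only do harm.

Under this condition, Bertsekas and Tsitsiklis \cite{bt} proved a.s.\ convergence of the gradients of SGD without assuming bounded iterates, and Liu and Yuan \cite{ly} treated momentum methods. Clipping creates a bias when the noise only has bounded variance \cite{koloskova}. Mukherjee and Liu \cite{ml}, whose work is our starting point, showed that a threshold above a uniform noise bound preserves last-iterate convergence under the Robbins--Monro condition. They asked for a sharper account of how the threshold, the gradient noise and the injected noise interact. Much slower schedules are allowed in the ODE method \cite{benaim} and in annealing \cite{gm}, and large deviations describe constant steps \cite{azizian}. These theories assume bounded iterates or a gradient that stays away from zero at infinity, so stability is built into their hypotheses. Fournier and Tardif \cite{ft} dispense with gradient conditions for annealing, but in continuous time, where there is neither sampling noise nor discretization error.

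In this work, we give a necessary and sufficient condition under smoothness and a lower bound alone. The classical charge $\alpha_t^2(s_t^2+\sigma_t^2)$ is replaced by
\begin{equation}\label{eq:e}
e_t:=\alpha_t^6s_t^2+\alpha_t^2\sigma_t^4/s_t^2 .
\end{equation}
Theorem~\ref{thm:conv} proves convergence when $\sum_te_t<\infty$, and Theorem~\ref{thm:div} constructs a divergent example otherwise. Injected noise thus costs only the sixth power of the step size, and it suppresses the effect of sampling noise. The intuition is that Langevin dynamics at temperature $T_t=\alpha_ts_t^2/2$ is reversible and cannot climb persistently. SGD-CN departs from reversibility through an effective force of size $\sqrt{T_t}\,(\alpha_t^2+\sigma_t^2/s_t^2)$, and $e_t$ is comparable to $\alpha_t$ times the square of this force.

The convergence proof combines a corrected Gibbs weight with a weighted $L^2$ estimate in the tradition of heat kernel bounds \cite{davies}. Corrections to the Gibbs law for discretized diffusions are classical for potentials with many derivatives \cite{tt,df,lm}. The main difficulty here is to obtain the required cancellations when the gradient is merely Lipschitz. Fourth powers of the sampling noise also occur in finite-time bounds for Langevin sampling \cite{das}. Our divergent example is a ratchet \cite{reimann}. Its sampling-noise component is B\"uttiker's transport by state-dependent diffusion \cite{buttiker}, and its other component is driven by discretization alone.

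\section{Preliminaries and Assumptions}

\textbf{Problem statement:} We seek to minimize $f:\Rb^d\to\Rb$, which need not be convex or coercive. We ask for which schedules one can guarantee that
\begin{equation}\label{eq:goal}
f(\xv_t)\text{ has a finite limit and }\nabla f(\xv_t)\to0\quad\text{a.s.}
\end{equation}
We write $\Fc_t$ for the history before step $t$ and $\Eb_t=\Eb[\,\cdot\mid\Fc_t]$.

\begin{definition}[SGD-CN \cite{abadi,ml}]
Given a stochastic gradient $\gv_t$ at $\xv_t$, the update is
\[
\xv_{t+1}=\xv_t-\alpha_t\gv_t^{CN},\qquad \gv_t^{CN}=\clip_q(\gv_t)+s_t\zeta_t,
\]
where $\clip_q(\gv)=\min\{1,q/\|\gv\|\}\gv$, and $\zeta_t\sim\mathcal N(0,I)$ is independent of $(\Fc_t,\gv_t)$.
\end{definition}

\begin{assumption}[Smoothness]\label{as:f}
The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
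The error $\uv_t=\gv_t-\nabla f(\xv_t)$ satisfies $\Eb_t\uv_t=0$, $\|\uv_t\|\le\sigma_g<q$ and $\Eb_t\|\uv_t\|^2\le\sigma_t^2$.
\end{assumption}

\begin{assumption}[Schedules]\label{as:sched}
For some $\alpha_1,s_1>0$ and $\sigma_1\in[0,\sigma_g]$,
\[
\alpha_t=\alpha_1t^{-a},\qquad s_t^2=s_1^2t^{b},\qquad \sigma_t^2=\sigma_1^2t^{-\nu},\qquad 0\le b<a\le1,\quad \nu\ge0 .
\]
\end{assumption}

\begin{remark}
The setting of \cite{ml} is $b=\nu=0$ and $s_1=q\sigma_{CN}$, where $\sigma_{CN}$ is the noise multiplier. Minibatches of size $t^\nu$ give the exponent $\nu$, and exact gradients give $\sigma_1=0$. The condition $b<a$ says that the temperature $T_t:=\alpha_ts_t^2/2$ decreases to zero. The series $\sum_te_t$ converges exactly when
\[
6a-b>1\qquad\text{and}\qquad\bigl(\sigma_1=0\ \text{ or }\ 2a+b+2\nu>1\bigr).
\]
\end{remark}

\section{Background and Lemmas on Gibbs Weights}

We first recall what we need from \cite{ml}. Put $\Psi_q(r)=\min\{r^2,qr\}$, $\kappa_q=1-\sigma_g/q$ and $\bar\hv_t=\Eb_t\clip_q(\gv_t)$.

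\begin{proposition}[Proposition 2, and Theorem 4 with its proof, in \cite{ml}]\label{prop:ml}
Under Assumptions~\ref{as:f}--\ref{as:sched},
\begin{equation}\label{eq:align}
\langle\nabla f(\xv_t),\bar\hv_t\rangle\ge\kappa_q\Psi_q(\|\nabla f(\xv_t)\|),\qquad
\|\bar\hv_t\|\le\min\{q,\|\nabla f(\xv_t)\|/\kappa_q\}.
\end{equation}
If $b=0$ and $a>1/2$, then \eqref{eq:goal} holds for SGD-CN and for the momentum methods of Section~\ref{sec:mom}.
\end{proposition}

For the rest of this section we use units in which a noise step has length of order one. Let $\Gamma^r=e^{r\Delta}$ be convolution with the density of $\mathcal N(0,2rI)$, and let $\Gamma=\Gamma^1$. Call a convolution operator \emph{local} if its kernel $k$ satisfies $\int e^{r\|\cv\|}|k|(d\cv)<\infty$ for all $r<1$.

\begin{lemma}\label{lem:kernel}
Let $\Kc$ be the Fourier multiplier with symbol $\|\xi\|^2/(e^{\|\xi\|^2}-1)$. Its kernel and all derivatives of its kernel are $O(e^{-\|\cv\|})$. There are radial local operators $\Kc_1,\Kc_2$, with $\nabla\Kc_2$ also local, such that
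\begin{equation}\label{eq:K}
(\Gamma-1)\Kc=\Gamma\Delta,\qquad \Kc=1+\Delta\Kc_1,\qquad \Kc_1=\tfrac12+\Delta\Kc_2 .
\end{equation}
\end{lemma}

\begin{proof}
On the tube $\|\operatorname{Im}\xi\|\le1$, the number $\xi\cdot\xi$ can be purely imaginary only if its modulus is at most $2$. The symbol is therefore holomorphic there, with Gaussian decay, and shifting the contour gives the kernel bounds. The first identity follows by comparing symbols.

Let $G_r$ be the Green function of the ball of radius $r$ with pole at its centre, extended by zero. Then $\Delta G_r$ is the uniform probability on the sphere minus $\delta_0$, while $\|G_r\|_1=r^2/(2d)$ and $\|\nabla G_r\|_1=r$. Hence a radial local kernel $k$ of total mass $k_0$ equals $k_0\delta_0+\Delta k_1$, where $k_1=\int G_{\|\cv\|}\,k(d\cv)$ is radial and $k_1,\nabla k_1$ are local. Apply this twice. The masses $1$ and $1/2$ are read from $u/(e^u-1)=1-u/2+O(u^2)$.
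\end{proof}

Let $\eps>0$ be small, and let $U:\Rb^d\to\Rb$ satisfy
\begin{equation}\label{eq:U}
\|\nabla U\|\le\eps,\qquad \nabla U\text{ is }\eps^2\text{-Lipschitz}.
\end{equation}
Write $\pi=e^{-U}$, $\gv=\nabla U$ and $H=\nabla^2U\in L^\infty$. The symbol $O_\pi(r)$ denotes a scalar, vector or matrix field bounded pointwise by $Cr\pi$. Since $\pi(\zv+\cv)\le e^{\eps\|\cv\|}\pi(\zv)$, local operators preserve such bounds. Derivatives are distributional, and $\nabla^2\!:\!A=\sum_{i,j}\partial_i\partial_jA_{ij}$. Let $P^0$ be the Markov kernel of the step $\zv\mapsto\zv-\gv(\zv)+\sqrt2\,\zeta$. It acts on densities from the right.

\begin{lemma}[Corrected Gibbs weight]\label{lem:gibbs}
Put $\varphi=\|\gv\|^2\pi$, $\chi=(\Kc_1-\frac12)\pi$ and
\begin{equation}\label{eq:mu}
\mu=\Kc\bigl[\pi-\tfrac14\varphi-\nabla\cdot(\chi\gv)\bigr].
\end{equation}
Then $\mu=\pi+O_\pi(\eps^2)$ and
\begin{equation}\label{eq:defect}
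\mu P^0-\mu=\Gamma^{1/2}\bigl[\nabla\cdot O_\pi(\eps^5)+\nabla^2\!:\!O_\pi(\eps^4)\bigr],
\end{equation}
with constants depending only on $d$.
\end{lemma}

\begin{proof}
We have $\nabla\pi=-\gv\pi$ and $\Delta\pi=(\|\gv\|^2-\Delta U)\pi=O_\pi(\eps^2)$. By \eqref{eq:K},
\begin{equation}\label{eq:Kpi}
\chi=\Kc_2\Delta\pi=O_\pi(\eps^2),\qquad
\Kc\pi=\pi+\Kc_1\Delta\pi=\pi+\tfrac12\Delta\pi+\Delta\chi .
\end{equation}
Since $\Kc$ and $\nabla\Kc$ are local, $\mu=\pi+O_\pi(\eps^2)$.

Write $\equiv$ for equality up to terms of the form allowed in \eqref{eq:defect}. One factor of $\Gamma=\Gamma^{1/2}\Gamma^{1/2}$ can absorb any fixed number of derivatives. If $k_\Gamma$ is the kernel of $\Gamma$, then $\mu P^0(\yv)=\int k_\Gamma(\yv-\zv+\gv(\zv))\mu(\zv)\,d\zv$. Taylor's formula gives
\[
\mu P^0=\sum_{i=0}^4\frac1{i!}\,\Gamma\,\nabla^i\!:\!(\gv^{\otimes i}\mu)+\Gamma^{1/2}\nabla\cdot O_\pi(\eps^5).
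\]
In the terms with $i\ge2$ we may replace $\mu$ by $\pi$. The terms $i=3,4$ can then be dropped, because $\nabla(\gv^{\otimes3}\pi)$ and $\gv^{\otimes4}\pi$ are $O_\pi(\eps^4)$. For $i=2$ we use
\[
\nabla\cdot(\gv\otimes\gv\,\pi)=H\gv\,\pi-\gv\Delta\pi=\tfrac12\nabla\varphi+\tfrac12\gv\varphi-\gv\Delta\pi .
\]
Together with $(\Gamma-1)\Kc=\Gamma\Delta$, this yields $\mu P^0-\mu\equiv\Gamma\,\nabla\cdot\mathbf J$, where
\[
\mathbf J=\nabla\pi-\tfrac14\nabla\varphi-\Delta(\chi\gv)+\gv\mu+\tfrac14\nabla\varphi+\tfrac14\gv\varphi-\tfrac12\gv\Delta\pi .
\]
Substituting \eqref{eq:mu} and \eqref{eq:Kpi} gives
\[
\mathbf J=-\gv\,\nabla\cdot\mathbf Y-\bigl[\Delta(\chi\gv)-\gv\Delta\chi\bigr],\qquad
\mathbf Y:=\tfrac14\Kc_1\nabla\varphi+\Kc(\chi\gv)=O_\pi(\eps^3).
\]

Call a vector field \emph{small} if it equals $O_\pi(\eps^5)+\nabla\cdot O_\pi(\eps^4)$. It suffices to show that $\mathbf J$ is small. The field $\gv\nabla\cdot\mathbf Y=\nabla\cdot(\gv\otimes\mathbf Y)-H\mathbf Y$ is small. Because $H-(\Delta U)I$ is divergence free,
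\begin{align*}
\Delta(\chi\gv)-\gv\Delta\chi&=\nabla\cdot(\chi H)+H\nabla\chi\\
&=\nabla\cdot\bigl(2\chi H-\chi(\Delta U)I\bigr)+\|\gv\|^2\nabla\chi-\frac{\Delta\pi}{\pi}\nabla\chi .
\end{align*}
The first term is small, and so is $\|\gv\|^2\nabla\chi=\nabla(\|\gv\|^2\chi)-2\chi H\gv$.

The last term is quadratic in the rough Hessian, and we treat it by symmetry. Let $\mathbf k$ be the kernel of $\nabla\Kc_2$, which is odd. Put $w=\Delta\pi/\sqrt\pi$ and $w_\cv(\zv)=w(\zv)w(\zv-\cv)$, so that $|w_\cv|\le C\eps^4e^{\eps\|\cv\|}\pi$. Then
\[
\frac{\Delta\pi}{\pi}\nabla\chi(\zv)
=\int w_\cv(\zv)\sqrt{\frac{\pi(\zv-\cv)}{\pi(\zv)}}\;\mathbf k(d\cv)
=\int w_\cv(\zv)\,\mathbf k(d\cv)+O_\pi(\eps^5).
\]
Since $w_{-\cv}(\zv)=w_\cv(\zv+\cv)$, the last integral equals $\frac12\int[w_\cv(\zv)-w_\cv(\zv+\cv)]\,\mathbf k(d\cv)$. The bracket is $-\nabla\cdot\bigl(\cv\int_0^1w_\cv(\zv+r\cv)\,dr\bigr)$. Hence the integral is $\nabla\cdot O_\pi(\eps^4)$, and $\mathbf J$ is small.
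\end{proof}

The next result turns this lemma into a bound on transition probabilities. A second correction removes the double divergence in \eqref{eq:defect}, after which the remaining error enters only through its square.

\begin{proposition}[Transition bound]\label{prop:trans}
Let $U$ satisfy \eqref{eq:U} and $|U|\le M$, where $M\ge1$. Starting from a fixed $\zv_0$, let
\[
\zv_{j+1}=\zv_j-v_j\vartheta_j\nabla U(\zv_j)+\wv_j+\sqrt{2v_j}\,\zeta_j,
\]
where $\zeta_j\sim\mathcal N(0,I)$ is independent of $(\zv_j,\wv_j)$. Suppose that the deterministic numbers $v_j\in[\frac14,1]$ and $\vartheta_j\in[1,2]$ change by at most $\iota\le\eps^2/M$ per step, and that
\[
\|\wv_j\|\le K,\qquad \Eb[\|\wv_j\|^2\mid\zv_j]\le\eta,\qquad \|\Eb[\wv_j\mid\zv_j]\|\le B .
\]
Put $\omega=\eps^4+\eta$ and $\delta=M\iota+B^2+\eps^2\omega^2\log^2(1/\eps)$. There are $c,C>0$, depending only on $d$ and $K$, with the following property. If $\eps\le c$ and $\omega\log(1/\eps)\le c$, then for all $j\ge1$ and all bounded Borel sets $S$,
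\begin{equation}\label{eq:trans}
\Pb(\zv_j\in S)^2\le Ce^{Cj\delta}\,e^{\vartheta_0U(\zv_0)}\int_Se^{-\vartheta_jU(\zv)}\,d\zv .
\end{equation}
\end{proposition}

\begin{proof}
Let $P_j(\zv,\cdot)$ be the conditional law of $\zv_{j+1}$ given $\zv_j=\zv$, taking $\wv_j=0$ on exceptional sets. The law of $\zv_j$ is $\delta_{\zv_0}P_0\cdots P_{j-1}$, whether or not the process is Markov. Let $P_j^0$ be the kernel with $\wv_j=0$. Put $\Gamma_j=\Gamma^{v_j}$ and $\pi_j=e^{-\vartheta_jU}$. At step $j$, the symbol $O_\pi$ refers to $\pi_j$.

\emph{Step 1: static weights.} Apply Lemma~\ref{lem:gibbs} to $\vartheta_jU$ in the coordinate $\zv/\sqrt{v_j}$, with $2\eps$ in place of $\eps$. We obtain $\mu_j=\pi_j+O_\pi(\eps^2)$ satisfying \eqref{eq:defect} for $P_j^0$ and $\Gamma_j$. In the original coordinate,
\[
\mu_j=\Kc^{(v)}\bigl[\pi-\tfrac v4\|\gv\|^2\pi\bigr]-v\,\nabla\cdot\Kc^{(v)}\bigl[\gv\,(\Kc_1^{(v)}-\tfrac12)\pi\bigr].
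\]
Here $(v,\vartheta)=(v_j,\vartheta_j)$, $\pi=e^{-\vartheta U}$, $\gv=\vartheta\nabla U$, and the superscript denotes dilation of a kernel by $\sqrt v$. The derivative of this expression in $\vartheta$ is $O_\pi(M)$. Its derivative in $v$ is $O_\pi(1)$, because the kernel of $\Kc$ is smooth and $\Kc_1^{(v)}$ acts only on $\pi$. Thus $\mu_{j+1}-\mu_j=O_\pi(M\iota)$.

\emph{Step 2: a dynamic correction.} We construct $\tilde\mu_j=\mu_j+\rho_j$ inductively, with $\rho_0=0$, so that
\begin{equation}\label{eq:rho}
\rho_j=O_\pi(\omega\log(1/\eps)),\qquad \rho_j=\nabla\cdot O_\pi(\omega/\eps).
\end{equation}
For small $c$, the first bound gives $\pi_j/2\le\tilde\mu_j\le2\pi_j$. Taylor expansion of the Gaussian kernel, first in $\wv_j$ and then in the drift, gives
\begin{align*}
\tilde\mu_j(P_j-P_j^0)&=\Gamma_j^{1/2}\bigl[\nabla\cdot O_\pi(B)+\nabla^2\!:\!O_\pi(\eta)\bigr],\\
\rho_jP_j^0-\Gamma_j\rho_j&=\Gamma_j^{1/2}\,\nabla\cdot O_\pi(\eps\omega\log(1/\eps)).
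\end{align*}
With $J_0=B+\eps\omega\log(1/\eps)$, it follows that
\begin{equation}\label{eq:step}
\tilde\mu_jP_j=\mu_j+\Gamma_j\rho_j+\Gamma_j^{1/2}\nabla^2\!:\!A_j+\Gamma_j^{1/2}\nabla\cdot O_\pi(J_0),\qquad A_j=O_\pi(\omega).
\end{equation}
The constant in the bound on $A_j$ uses only $|\tilde\mu_j|\le2\pi_j$. For a constant $C_1$ chosen below, define
\[
\rho_{j+1}=(1-C_1\eps^2)\bigl(\Gamma_j\rho_j+\Gamma_j^{1/2}\nabla^2\!:\!A_j\bigr).
\]
Then $\rho_{j+1}=\sum_{n=1}^{j+1}(1-C_1\eps^2)^n\,k_n*\nabla^2\!:\!A_{j+1-n}$, where $k_n$ is a Gaussian density with variance comparable to $n$. We have
\[
\int\|\nabla^ik_n(\cv)\|\,e^{2\eps\|\cv\|}\,d\cv\le Cn^{-i/2}e^{C\eps^2n}\quad(i=1,2),\qquad
\pi_{j+1-n}\le e^{\eps^2n}\pi_{j+1}.
\]
Take $C_1=C+2$. Placing two derivatives, or one, on $k_n$ leads to the sums $\sum_nn^{-1}e^{-\eps^2n}=O(\log(1/\eps))$ and $\sum_nn^{-1/2}e^{-\eps^2n}=O(1/\eps)$. This proves \eqref{eq:rho} for $j+1$, with constants independent of $j$.

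By the second part of \eqref{eq:rho}, the portion discarded by the factor $1-C_1\eps^2$ is $\Gamma_j^{1/4}\nabla\cdot O_\pi(\eps\omega)$. Hence \eqref{eq:step} and Step 1 give
\begin{equation}\label{eq:inv}
\tilde\mu_jP_j-\tilde\mu_{j+1}=O_\pi(M\iota)+\Gamma_j^{1/4}\nabla\cdot O_\pi(J_0).
\end{equation}

\emph{Step 3: the $L^2$ estimate.} For $\phi\in L^2(\pi_j)$, with norm $\|\phi\|_{\pi_j}$, we have
\begin{equation}\label{eq:var}
\int(P_j\phi)^2\tilde\mu_j=\int\phi^2\,(\tilde\mu_jP_j)-\mathcal V,\qquad
\mathcal V:=\int\operatorname{Var}_{P_j(\zv,\cdot)}(\phi)\,\tilde\mu_j(\zv)\,d\zv .
\end{equation}
The density of $P_j(\zv,\cdot)$ is bounded below on the unit ball around $\zv$. Therefore
\[
\iint_{\|\yv-\yv'\|\le3/2}(\phi(\yv)-\phi(\yv'))^2\pi_j(\yv)\,d\yv\,d\yv'\le C\mathcal V .
\]
For $\|\cv\|\le1$, compare $\phi(\yv+\cv)$ and $\phi(\yv)$ with the values of $\phi$ on the ball of radius $1/2$ around $\yv$. Splitting longer shifts into such steps, we obtain for every $\cv$
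\[
\|\phi(\cdot+\cv)-\phi\|_{\pi_j}\le Ce^{\|\cv\|}\mathcal V^{1/2}.
\]
Let $k$ be the kernel of $\Gamma_j^{1/4}$. Since $\int\nabla k=0$, the last term of \eqref{eq:inv} contributes to \eqref{eq:var} at most
\begin{align*}
CJ_0\int\|\nabla k(\cv)\|\int|\phi^2(\yv+\cv)-\phi^2(\yv)|\,\pi_j(\yv)\,d\yv\,d\cv
&\le CJ_0\|\phi\|_{\pi_j}\mathcal V^{1/2}\\
&\le\mathcal V+CJ_0^2\|\phi\|_{\pi_j}^2 .
\end{align*}
Consequently $\int(P_j\phi)^2\tilde\mu_j\le(1+C\delta)\int\phi^2\tilde\mu_{j+1}$. Finally, $P_0(\zv_0,\cdot)$ has a bounded density with Gaussian tails, so Cauchy--Schwarz gives $|P_0\phi(\zv_0)|^2\le C\|\phi\|_{\pi_1}^2/\pi_0(\zv_0)$. Taking $\phi=P_1\cdots P_{j-1}\mathbf 1_S$ and iterating proves \eqref{eq:trans}.
\end{proof}

\section{Last-Iterate Convergence Analysis}

We now split a trajectory into steep pieces, on which \eqref{eq:align} forces descent, and flat pieces, on which Proposition~\ref{prop:trans} limits ascent. Constants may depend on $d$, $L$, $q$, $\sigma_g$ and the schedules.

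\subsection{Stochastic Gradient Descent}

\begin{theorem}[Convergence of SGD-CN]\label{thm:conv}
Suppose Assumptions~\ref{as:f}--\ref{as:sched} hold and
\[
\sum_{t=1}^\infty\left(\alpha_t^6s_t^2+\alpha_t^2\,\frac{\sigma_t^4}{s_t^2}\right)<\infty .
\]
Then, almost surely, $f(\xv_t)$ has a finite limit and $\nabla f(\xv_t)\to0$.
\end{theorem}

\begin{proof}
If $b=\nu=0<\sigma_1$, then $a>1/2$ and Proposition~\ref{prop:ml} applies. Otherwise $\eta_t:=\sigma_t^2/s_t^2$ vanishes or decays as a power of $t$, which we assume from now on. For $N$ a large power of two, put
\[
\Lambda=\log N,\qquad W=\sqrt{T_N}\,\Lambda,\qquad G=W\Lambda,
\]
\[
\delta_N=\Lambda^{22}\bigl(N^{-1}+\alpha_N^5+\alpha_N\eta_N^2\bigr),\qquad n=\lfloor1/\delta_N\rfloor .
\]
The quantities $W$, $G$ and $\delta_N$ tend to zero.

The martingale differences $\mathbf m_j=\gv_j^{CN}-\bar\hv_j$ are conditionally sub-Gaussian with variance proxy $Cs_j^2$. Hence, outside an event of probability $CN^2e^{-c\Lambda^2}$,
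\begin{equation}\label{eq:window}
\Bigl\|\sum_{j=t}^{t'-1}\alpha_j\mathbf m_j\Bigr\|\le W
\quad\text{whenever }N\le t\le t'\le4N\text{ and }\sum_{j=t}^{t'-1}\alpha_j\le1 .
\end{equation}
By Borel--Cantelli, \eqref{eq:window} holds a.s.\ for all large $N$. Fix $t\in[N,2N)$ and write $r=\|\nabla f(\xv_t)\|$.

\emph{Step 1: steep pieces.} Suppose $r>G$, and put $\bar r=\min\{r,q\}\ge W\Lambda$. Fix a small $\tau\le\min\{1,\alpha_1\}/2$, and let $t'$ be the first time with $\sum_{j=t}^{t'-1}\alpha_j\ge\tau$. Then $t'\le4N$, and the sum is at most $2\tau$ for large $N$.

While $\|\nabla f(\xv_j)\|\le2r$, we have $\|\bar\hv_j\|\le2\bar r/\kappa_q$ by \eqref{eq:align}. If $10L\tau\le\kappa_q$, induction and \eqref{eq:window} therefore give
\begin{equation}\label{eq:steep1}
\|\xv_j-\xv_t\|\le5\tau\bar r/\kappa_q,\qquad r/2\le\|\nabla f(\xv_j)\|\le2r\qquad(t\le j\le t').
\end{equation}
Thus $\langle\nabla f(\xv_t),\bar\hv_j\rangle\ge\kappa_qr\bar r/4-C\tau\bar r^2$. By smoothness, for $\tau$ small and then $N$ large,
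\begin{equation}\label{eq:steep2}
f(\xv_{t'})-f(\xv_t)\le-\tfrac14\kappa_q\tau r\bar r+C\tau^2\bar r^2+rW\le-c_*\Psi_q(r),
\end{equation}
where $c_*>0$ is a constant.

\emph{Step 2: flat pieces.} Suppose $r\le G$. Let
\[
D=\{\xv:\|\nabla f(\xv)\|\le G,\ |f(\xv)-f(\xv_t)|\le W^2\},
\]
and let $t'$ be the smallest of $t+n$, $2N$ and the first exit time from $D$ after $t$. We claim that a.s., for all large $N$ and all such $t$,
\begin{equation}\label{eq:flat}
f(\xv_{t'})\le f(\xv_t)+W^2 .
\end{equation}

Condition on $\Fc_t$. By mollifying an indicator function, choose a cutoff that equals $1$ within distance $G$ of $D$, vanishes beyond distance $3G$, and has derivatives of order $i\le2$ bounded by $CG^{-i}$. Let $F$ be its product with $f-f(\xv_t)$. Then $|F|\le CG^2$, $\|\nabla F\|\le CG$, and $\nabla F$ is $C$-Lipschitz. Define
\[
\yv_t=\xv_t,\qquad \yv_{j+1}=\yv_j-\alpha_j\bigl(\nabla F(\yv_j)+\uv_j+s_j\zeta_j\bigr).
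\]
Clipping is inactive on $D$ once $G\le q-\sigma_g$, so $\yv_j=\xv_j$ for $t\le j\le t'$.

Put $\ell=\sqrt{\alpha_NT_N}$. For $t\le j\le2N$, the process $\yv_j/\ell$ has the form required by Proposition~\ref{prop:trans}, with
\[
U(\zv)=\frac{F(\ell\zv)}{T_N},\qquad v_j=\frac{\alpha_jT_j}{\ell^2},\qquad
\vartheta_j=\frac{T_N}{T_j},\qquad \wv_j=-\frac{\alpha_j\uv_j}{\ell}.
\]
We may take $M=C\Lambda^4$, $\iota=C/N$, $\eta=2\eta_N$, $B=0$, $K=\sqrt2\sigma_g/s_1$ and $\eps=C_0\Lambda^2\sqrt{\alpha_N}$. Since $\alpha_N\ge\alpha_1/N$, a large $C_0$ ensures \eqref{eq:U} and $M\iota\le\eps^2$. The smallness conditions hold for large $N$, and $\delta\le C\delta_N$.

Apply \eqref{eq:trans} to the part of $\{U>\Lambda^2\}$ within distance $N^2$ of the starting point. Leaving that ball in at most $N$ steps requires some $\|\zeta_j\|\ge cN$. As $F(\xv_t)=0$, we get
\[
\Pb\bigl(F(\yv_j)>W^2\mid\Fc_t\bigr)\le CN^de^{-\Lambda^2/2}\qquad(t<j\le\min\{t+n,2N\}).
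\]
These bounds are summable over $j$, $t$ and $N$. By \eqref{eq:window}, the last step of the piece has length at most $\alpha_NG+W\le G$. Hence $F(\xv_{t'})=f(\xv_{t'})-f(\xv_t)$, and Borel--Cantelli proves \eqref{eq:flat}.

\emph{Step 3: summation.} From a sufficiently late time on, partition the trajectory into consecutive steep and flat pieces, each using the $N$ determined by its starting time. By \eqref{eq:flat}, a flat piece ends in one of three ways.
\begin{enumerate}
\item It reaches time $t+n$ or $2N$. For each $N$ there are at most $N/n+1$ such pieces, and each raises $f$ by at most $W^2$.
\item It stops earlier with $f(\xv_{t'})<f(\xv_t)-W^2$.
\item It stops earlier with $\|\nabla f(\xv_{t'})\|>G$. We then merge it with the following steep piece, which has the same $N$. Since $c_*G^2\ge2W^2$, the merged piece satisfies \eqref{eq:steep2} with $c_*/2$.
\end{enumerate}
The total increase of $f$ over all pieces is therefore at most
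\[
\sum_NW^2(N/n+1)\le C\sum_N\Lambda^{24}\,(T_N+Ne_N).
\]
This is finite, because $T_N$ and $Ne_N$ decay as powers of $N$ and $N$ runs over powers of two.

Since $f$ is bounded below, its values at the endpoints of the pieces converge, and $\sum\Psi_q(r)<\infty$ over the steep pieces. Thus $r\to0$ along them. The gradient norm is at most $2r$ on a steep piece and at most $G$ before the end of a flat piece, so $\nabla f(\xv_t)\to0$. By \eqref{eq:steep1}, the definition of $D$ and the bound on the last step, the oscillation of $f$ on a piece tends to zero. Hence $f(\xv_t)$ converges.
\end{proof}

\subsection{Heavy-Ball and Nesterov Methods}\label{sec:mom}

Fix $\beta\in[0,1)$. The heavy-ball method (SHB-CN) is
\[
\xv_{t+1}=\xv_t-\alpha_t\gv_t^{CN}+\beta(\xv_t-\xv_{t-1}),
\]
and the Nesterov method (SNAG-CN) is
\[
\yv_{t+1}=\xv_t-\alpha_t\gv_t^{CN},\qquad \xv_{t+1}=\yv_{t+1}+\beta(\yv_{t+1}-\yv_t).
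\]

\begin{theorem}[Convergence of SHB-CN and SNAG-CN]\label{thm:mom}
Suppose Assumptions~\ref{as:f}--\ref{as:sched} hold and $\sum_t(\alpha_t^3s_t^2+\alpha_t^2\sigma_t^4/s_t^2)<\infty$. Then \eqref{eq:goal} holds for both methods.
\end{theorem}

\begin{proof}
The case $b=\nu=0<\sigma_1$ is again covered by Proposition~\ref{prop:ml}. Otherwise, following \cite{ly,ml}, put $\vv_t=\xv_t-\xv_{t-1}$ for SHB-CN and $\vv_t=\beta(\yv_t-\yv_{t-1})$ for SNAG-CN. In both cases $\zv_t=\xv_t+\frac{\beta}{1-\beta}\vv_t$ satisfies
\[
\zv_{t+1}=\zv_t-\frac{\alpha_t}{1-\beta}\,\gv_t^{CN},\qquad
\|\vv_{t+1}\|\le\beta\|\vv_t\|+\alpha_t(q+s_t\|\zeta_t\|).
\]
Since $\|\zeta_t\|=O(\sqrt{\log t})$ a.s., eventually $\|\xv_t-\zv_t\|\le\alpha_ts_t\log t$.

Run the proof of Theorem~\ref{thm:conv} for $\zv_t$, with step sizes $\alpha_t/(1-\beta)$. On $[N,4N]$ we have $\|\xv_j-\zv_j\|=o(W)$, so Step 1 is unchanged apart from constants. In Step 2, add to $\uv_j$ the predictable error $\nabla f(\xv_j)-\nabla f(\zv_j)$, replaced by zero if its norm exceeds $L\alpha_js_j\log j$. The auxiliary process then agrees with $\zv_j$ on every late flat piece.

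Proposition~\ref{prop:trans} applies with a larger $K$, with $B=C\alpha_N\Lambda$ and with $\eta=C(\eta_N+B^2)$. As $B^2\le\eps^4$, it is enough to add $\Lambda^{22}\alpha_N^2$ to $\delta_N$. The sum in Step 3 gains the term $C\sum_N\Lambda^{24}N\alpha_N^3s_N^2$, which is finite. Thus \eqref{eq:goal} holds for $\zv_t$, and by smoothness it holds for $\xv_t$.
\end{proof}

\section{Divergence Analysis}

We now show that the condition of Theorem~\ref{thm:conv} is necessary. The first step is to find a periodic potential in which the iterates drift to the right. Let
\[
g_0(X)=\tfrac L6(\cos X+\cos2X).
\]

\begin{lemma}[Ratchet drift]\label{lem:ratchet}
Let $\zeta\sim\mathcal N(0,1)$, let $\xi$ be an independent uniform sign, and put
\[
X^+=X-h\vartheta g_0(X)+\sqrt{2h}\,\bigl(\zeta+\sqrt\eta\,\cos(X/2)\,\xi\bigr).
\]
There are $c_0,h_0>0$ and a smooth function $\psi(X;\vartheta,h,\eta)$, defined for $\vartheta\in[1,4]$ and $h,\eta\in[0,h_0]$, such that $\psi$ is increasing in $X$, $\psi-X$ is $2\pi$-periodic, and
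\[
\Eb\,\psi(X^+)-\psi(X)\ge c_0\,h\,(h^2+\eta)\qquad\text{for all }X.
\]
\end{lemma}

\begin{proof}
Let $g=\vartheta g_0$, let $V$ be its mean-zero periodic primitive, and write $\langle\cdot\rangle$ for the mean over a period. If $\psi'$ is smooth and periodic, then
\[
\Eb\,\psi(X^+)-\psi(X)=\sum_{k=1}^3h^kA_k\psi+h\eta\cos^2(X/2)\,\psi''+O(h^4+h^2\eta).
\]
Here $A_k=(\partial^2-g\partial)^k/k!$, where the power is expanded with $g$ frozen at $X$. For $\psi'=e^Vp$, direct differentiation gives
\[
e^{-V}A_1\psi=p',\qquad
e^{-V}A_2\psi=\tfrac12\bigl(p'''+gp''+3g'p'+(g''+gg')p\bigr)=:Q(p).
\]
For $p=1$ it also gives
\[
e^{-V}A_3\psi=\tfrac16\bigl(g''''+2gg'''+10g'g''+g^2g''+6gg'^2\bigr)=:R .
\]

Choose $\psi(0)=0$ and $\psi'=Z^{-1}e^V(1+hp_1+h^2p_2+\eta p_3)$, where the $p_i$ are periodic and $Z$ makes $\langle\psi'\rangle=1$. Then
\begin{align*}
Ze^{-V}\bigl(\Eb\,\psi(X^+)-\psi(X)\bigr)
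={}&h^2\bigl[p_1'+Q(1)\bigr]+h^3\bigl[p_2'+Q(p_1)+R\bigr]\\
&+h\eta\bigl[p_3'+g\cos^2(X/2)\bigr]+O(h^4+h^2\eta+h\eta^2).
\end{align*}
The first bracket vanishes for $p_1=-g'/2-g^2/4$. Choose mean-zero $p_2,p_3$ so that the other two brackets equal their means. Integration by parts, with $\langle g^2g''\rangle=-2\langle gg'^2\rangle$, gives
\[
\langle Q(p_1)\rangle=\tfrac12\langle p_1(gg'-g'')\rangle=-\tfrac12\langle gg'^2\rangle,\qquad
\langle R\rangle=\tfrac23\langle gg'^2\rangle .
\]
The two means are therefore
\[
\tfrac16\langle gg'^2\rangle=\tfrac18(\vartheta L/6)^3>0,\qquad
\langle g\cos^2(X/2)\rangle=\vartheta L/24>0 .
\]
For small $h_0$ they dominate the remainder, and $\psi'>0$.
\end{proof}

A ratchet works only while its depth is comparable to the temperature. We therefore build a sequence of ratchets, separated by long ramps that deliver the iterate to each one at the right time.

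\begin{theorem}[Divergence of SGD-CN]\label{thm:div}
Suppose Assumption~\ref{as:sched} holds and $\sum_te_t=\infty$. Fix any $d\ge1$, $L>0$, $q>\sigma_g$, initial point $\xv_1$ and $p<1$. There are a coercive $C^\infty$ function $f$ and stochastic gradients satisfying Assumptions~\ref{as:f} and~\ref{as:noise} such that, with probability at least $p$,
\[
f(\xv_t)\to+\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\|\nabla f(\xv_t)\|>0 .
\]
\end{theorem}

\begin{proof}
We construct $f$ on $\Rb$ with $|f'|\le3\gamma/2$, for a small $\gamma\le\min\{L/8,(q-\sigma_g)/2\}$. For $d>1$, add $\gamma\sqrt{1+x_2^2+\dots+x_d^2}$. Clipping is then never active, and the first coordinate, denoted by $x_t$, evolves autonomously.

The gradient noise is $u_t=\theta\sigma_tm(x_t)\xi_t$, where the $\xi_t$ are independent uniform signs and $|m|\le1$. Choose $\theta\in(0,1]$ so that $\eta_t:=\theta^2\sigma_t^2/s_t^2\le h_0$. Divergence of $\sum_te_t$ implies $a\le1/2$ and $\inf_NNe_N>0$. With $\omega_N=\alpha_N^2+\eta_N$, this gives
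\begin{equation}\label{eq:gain}
\inf_NNT_N\alpha_N\omega_N^2>0,\qquad\text{and hence}\qquad N\alpha_N\omega_N^2\to\infty .
\end{equation}

\emph{Step 1: one climb.} Put $\lambda=\sqrt{T_N}$ and
\[
r_N(x)=\lambda\bigl(g_0(x/\lambda)+c_1\omega_N\bigr),
\]
where $c_1>0$ is small. Suppose that $f'\le r_N$ and $m(x)=\cos(x/(2\lambda))$ on an interval $I$. For $t\in[N,4N]$ set
\[
X_t=x_t/\lambda,\qquad \vartheta_t=T_N/T_t,\qquad h_t=\alpha_t/\vartheta_t,\qquad
\psi_t=\psi(\cdot\,;\vartheta_t,h_t,\eta_t).
\]
If $x_t\in I$, then $X_{t+1}\ge X_t^+-c_1\alpha_t\omega_N$, where $X_t^+$ is distributed as in Lemma~\ref{lem:ratchet}. The functions $\psi_t$ are increasing and uniformly Lipschitz. Also $|\psi_{t+1}-\psi_t|\le C/N=o(\alpha_N\omega_N)$ by \eqref{eq:gain}. Thus, for $c_1$ small and $N$ large,
\[
\Eb_t\psi_{t+1}(X_{t+1})-\psi_t(X_t)\ge c_2\alpha_N\omega_N,
\]
and the conditional variance of this increment is at most $C\alpha_N$. The constants $c_1,c_2>0$ do not depend on $\gamma$.

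Let $S$ be a stopping time, and put $R_N'=\frac12c_2\lambda N\alpha_N\omega_N$. Recall that $\psi_t-X$ is bounded. Chebyshev's inequality for the stopped martingale gives
\begin{equation}\label{eq:climb}
\Pb\bigl(N\le S\le3N,\ x_S,\dots,x_{S+N}\in I,\ x_{S+N}<x_S+R_N'\bigr)\le\frac{C}{N\alpha_N\omega_N^2}\to0 .
\end{equation}
By \eqref{eq:gain}, the height $c_1\lambda\omega_NR_N'$ is at least a constant $H_0>0$. In particular $R_N'\to\infty$. We require $\gamma\le H_0/20$.

\emph{Step 2: the objective.} Put $\tau_t=\sum_{j<t}\alpha_j$, $\varrho_N=\sqrt{\gamma/\tau_{2N}}$ and $R_N=\varrho_N\tau_{2N}$. For a point $y_1$ and rapidly increasing integers $N_k$, to be chosen in Step 4, let
\[
y_k'=y_k+R_{N_k},\qquad y_{k+1}=y_k'+R_{N_k}' .
\]
Call these points \emph{junctions}. Define a background slope equal to $0$ to the left of $y_1$, to $-\varrho_{N_k}$ on $[y_k,y_k')$, and to $r_{N_k}$ on $[y_k',y_{k+1})$. On the interval $[y-1,y]$ before each junction $y$, blend the two adjacent formulas with a smooth cutoff of slope at most $2$. For large $N_k$, each formula is bounded by $\gamma/2$ in absolute value.

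To obtain $f'$, subtract at each junction $\gamma$ times a smooth bump. The bump takes values in $[0,1]$, is supported in $[y-2,y+1]$, equals $1$ on $[y-1,y]$, and has slope at most $2$. For $y_1$, let it equal $1$ on all of $(-\infty,y_1]$ instead. Then $|f'|\le3\gamma/2$, $|f''|\le L/2+4\gamma\le L$, and
\begin{equation}\label{eq:slopes}
f'\le-\gamma/2\ \text{ on }[y-1,y],\qquad
f'\le-\varrho_{N_k}\ \text{ on }[y_k-1,y_k'],\qquad
f'\le r_{N_k}\ \text{ on }I_k,
\end{equation}
where $I_k=[y_k'-1,y_{k+1}]$. Define $m$ on $I_k$ as in Step 1, and let $m=0$ elsewhere.

On $[y_k,y_{k+1}]$, the ramp lowers $f$ by $\varrho_{N_k}R_{N_k}=\gamma$, the bumps by at most $6\gamma$, and the blending by at most $2\gamma$. The periodic part contributes $O(T_{N_k})\le\gamma$. Hence $f\ge f(y_k)-10\gamma$ on this interval, and $f(y_{k+1})\ge f(y_k)+H_0/2$. So $f$ is coercive.

\emph{Step 3: junctions are crossed in one direction.} Let $M_t=\sum_{j<t}\alpha_j(u_j+s_j\zeta_j)$. For $j\ge t$, its $j$th increment is conditionally sub-Gaussian with variance proxy $CT_t\alpha_j$. The maximal inequality for exponential supermartingales shows that the event
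\[
\Omega_0=\Bigl\{|M_{t'}-M_t|\le\tfrac14+\tfrac\gamma2(\tau_{t'}-\tau_t)\ \text{ for all }t'\ge t\ge t_*\Bigr\}
\]
fails with probability at most $\sum_{t\ge t_*}2e^{-c\gamma/T_t}$. Fix $t_*$ so that this is at most $(1-p)/3$ and $2\gamma\alpha_{t_*}\le1/4$.

On $\Omega_0$, steps after $t_*$ have length at most $1/2$. By \eqref{eq:slopes}, a run of steps taken from $[y-1,y]$ moves the iterate left by at most $1/4$ in total. Consequently, an iterate that reaches a junction $y$ after time $t_*$ never returns below $y-1$.

\emph{Step 4: timing.} Let $S(y)$ be the first time at which $x_t\ge y$. On $(-\infty,y_1]$ the drift $-f'$ lies in $[\gamma/2,3\gamma/2]$. We can therefore choose $y_1$, and then $N_0$, so that $t_*\le S(y_1)\le4N_0$ except with probability $(1-p)/3$.

Suppose that $\Omega_0$ holds and $t_*\le S(y_k)\le4N_{k-1}$, and let $N=N_k$ be large. Since $\Eb M_{3N}^2\le C\sum_{j<3N}\alpha_jT_j=o(\tau_{2N})$, Doob's inequality gives $\max_{t\le3N}|M_t|=o(R_N)$ with probability $1-o(1)$. We claim that on this event
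\[
N\le S(y_k')\le3N .
\]
If $S(y_k')>3N$, then \eqref{eq:slopes} and Step 3 give
\[
x_{3N}\ge y_k+\varrho_N(\tau_{3N}-\tau_{4N_{k-1}})-o(R_N)>y_k',
\]
because $\tau_{3N}/\tau_{2N}\to(3/2)^{1-a}>1$. This is a contradiction. For the lower bound, the iterate must cross $[y_k+1,y_k'-2]$, where $f'=-\varrho_N$. Before time $N$, a run in this interval advances by at most $\varrho_N\tau_N+o(R_N)=(2^{a-1}+o(1))R_N$, which is not enough.

Now apply \eqref{eq:climb} with $S=S(y_k')$ and $I=I_k$. By Step 3 the iterate cannot leave $I_k$ to the left. Thus $S(y_{k+1})\le4N$, outside an event of probability $o(1)$.

All these estimates are uniform in the later choices $N_{k+1},N_{k+2},\dots$. Choose the $N_k$ successively so that stage $k$ fails with probability at most $2^{-k}(1-p)/3$. With probability at least $p$, every junction is reached and $\Omega_0$ holds. Then $x_t\to\infty$ by Step 3, so $f(x_t)\to\infty$. Moreover, the iterates visit each interval $[y-1,y]$, where $|f'|\ge\gamma/2$.
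\end{proof}

\begin{remark}[Sharp thresholds]
By Theorems~\ref{thm:conv} and~\ref{thm:div}, the condition $\sum_te_t<\infty$ is equivalent to \eqref{eq:goal} holding on every admissible problem. It is also equivalent to a.s.\ boundedness of the iterates on every admissible problem with a coercive objective. Three cases are worth recording.
\begin{enumerate}
\item With exact gradients and fixed injected noise, the condition is $a>1/6$.
\item With fixed injected noise and gradient-noise variance of order $t^{-\nu}$, it is $a>\max\{1/6,\,1/2-\nu\}$. For $\nu=0$ this is the range covered by \cite{ml}.
\item With fixed gradient noise and injected variance of order $t^b$, it is $2a+b>1$. Thus, for $1/3<a\le1/2$, the method can diverge with any fixed noise multiplier, but it always converges when $1-2a<b<a$.
\end{enumerate}
\end{remark}

\section{Conclusion}

We identified the exact condition on power-law schedules under which SGD with clipping and additive Gaussian noise converges almost surely on all smooth objectives that are bounded below. Once the threshold exceeds the gradient-noise bound, it enters this condition only through the injected noise level $q\sigma_{CN}$. Injected noise is charged at the sixth power of the step size, and sampling noise is charged less as the injected noise grows. Several questions remain open. We do not know whether the cubic term in Theorem~\ref{thm:mom} can be improved to the sixth power. Our estimates lose logarithmic factors, which would matter for schedules that are not power laws, and their constants depend on the dimension. It would also be useful to find the corresponding condition for non-Gaussian mechanisms such as Laplace noise.

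\end{document}
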